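# Beyond the O(1/k) estimate for NoLips: Bregman length and the exact decay of function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NoLips algorithm of Bauschke, Bolte and Teboulle minimizes a convex composite function without a Lipschitz gradient. Its objective gaps $\Delta_k$ were first shown to be $O(1/k)$, and later to be summable. We determine their optimal decay law for a large class of kernels: with constant steps, $\sum_k\sqrt{\Delta_k/k}<\infty$, and every nonincreasing sequence obeying this law is dominated by the gaps of some instance. We also prove that the square roots of the symmetrized Bregman distances between successive iterates are summable. Both results hold for arbitrary convex data, throughout the step-size range given by the symmetry coefficient, and for solutions anywhere in the domain of the kernel, including its boundary. Among separable kernels with piecewise monotone curvature, we characterize exactly those for which the results hold. The proof rests on a length estimate for self-contracted sequences that uses neither symmetry nor a triangle inequality.

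*Key words:* proximal gradient method, relative smoothness, Bregman distance, rate of convergence, self-contracted sequences, Hessian metric

*MSC subject classification:* 90C25, 65K05

## 1. Introduction

Bregman proximal gradient methods adapt a first-order scheme to the geometry of a problem through the choice of a kernel $h$. They apply to the convex composite model

$$(\mathcal P)\qquad v(\mathcal P)=\inf\{\Phi(x):=f(x)+g(x):\ x\in\overline{\operatorname{dom}}\,h\}.$$

Bauschke, Bolte and Teboulle [1] analyzed this method, under the name NoLips, when $Lh-g$ is convex; see also [2, 13]. Write $\Delta_k=\Phi(x^k)-v(\mathcal P)$. Their main theorem gives $\sum_kD_h(x^k,x^{k-1})<\infty$ for steps that stay uniformly below $(1+\alpha)/L$, where $\alpha$ is the symmetry coefficient of $h$. For a suitable constant step, it gives $\Delta_k=O(1/k)$ when a solution lies in $\operatorname{dom}h$.

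If the instance may depend on the number of iterations, the order $1/k$ is optimal [9]. For a fixed instance more is true. Bùi and Combettes [5, Theorem 3.9] proved that

$$\sum_k\Delta_k<\infty,\qquad \sum_k k\big(D_h(x^k,x^{k-1})+D_h(x^{k-1},x^k)\big)<\infty, \tag{1}$$

and in particular $\Delta_k=o(1/k)$. To our knowledge these are the strongest published estimates for general convex data. Chen, Fan and So [6] obtain finite length of the iterates for separable kernels, but under a scaled Kurdyka–Łojasiewicz property of the objective. General convex functions need not satisfy inequalities of that kind, and for general kernels the iterates need not even converge [4].

The Euclidean theory suggests that (1) can be improved. Gradient curves of convex functions are self-contracted, and bounded self-contracted curves have finite length in finite dimension [14, 7, 16, 18]. The same argument covers proximal gradient steps up to $1/L$ [3], although self-contractedness can fail for longer steps [11]. Siegel and Wojtowytsch [15] deduced from finite length that Euclidean gradient flows satisfy $\liminf_{t\to\infty}t\log^2t\,\Delta(t)=0$. They also showed that, in Hilbert space, nothing better than integrability of $\Delta$ holds. These length estimates depend on a metric. In contrast, $\sqrt{D_h}$ is not even comparable to a metric for the Boltzmann–Shannon entropy.

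**Contribution and Outline.** Section 2 introduces *tame* kernels, a class containing the six kernels of [1, Example 1] and all separable kernels definable in an o-minimal structure. Section 3 bounds the Bregman length of self-contracted sequences. Section 4 contains the main theorem. Under a boundary condition (F) on the kernel, it shows that bounded runs with a constant step and a solution in $\operatorname{dom}h$ satisfy

$$\sum_k\sqrt{\frac{\Delta_k}{k}}<\infty,\qquad \sum_k\sqrt{D_h(x^k,x^{k-1})+D_h(x^{k-1},x^k)}<\infty. \tag{2}$$

Variable steps are covered too, and no assumption on $f$ or $g$ is added to those of [1]. The first estimate excludes, for instance, gaps of order $1/(k\log^2k)$, which (1) permits. Section 5 shows that this decay law is optimal and that (F) is necessary for separable kernels. It also shows that, for the entropy, no dimension-free enlargement of the step-size range is possible.

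**Notation.** We work in $X=\mathbb R^d$ with the usual terminology of convex analysis. For a Legendre function $h$,

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle,$$

and $\alpha\in[0,1]$ is the infimum of $D_h(x,y)/D_h(y,x)$ over distinct $x,y\in\operatorname{int}\operatorname{dom}h$.

## 2. A Geometric View of NoLips

### 2.1. The Problem and the Algorithm

We keep the setting of [1].

**Assumption A.**

(i) $f$ and $g$ are proper, lsc and convex, and $h$ is Legendre.

(ii) $\operatorname{dom}g\supset\operatorname{dom}h$. On $\operatorname{int}\operatorname{dom}h$, the function $g$ is differentiable and $Lh-g$ is convex, for some $L>0$.

(iii) $v(\mathcal P)=\inf_{\operatorname{dom}h}\Phi$ is finite.

(iv) Starting from $x^0\in\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}h$, the recursion

$$x^k=\operatorname*{argmin}_x\Big\{f(x)+\langle\nabla g(x^{k-1}),x\rangle+\lambda_k^{-1}D_h(x,x^{k-1})\Big\}$$

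defines a sequence in $\operatorname{int}\operatorname{dom}h$.

The requirement $x^0\in\operatorname{dom}f$ costs at most one iteration. We set $\Phi_k=\Phi(x^k)$ and $\sigma_k=\lambda_1+\dots+\lambda_k$, with $\sigma_0=0$. The steps satisfy

$$\text{(S)}\qquad 0<\lambda_k\le\frac{1+\rho\alpha}{L}\quad\text{for some fixed }\rho\in[0,1),$$

where we take $\rho=0$ if $\alpha=0$. This includes every sequence allowed in [1, Theorem 1], as well as $\lambda_k=1/L$.

**Lemma 1 (Descent inequality, [1, Lemma 5]).** *For $k\ge1$ and $u\in\operatorname{dom}h$,*

$$\lambda_k(\Phi_k-\Phi(u))\le D_h(u,x^{k-1})-D_h(u,x^k)+(\lambda_kL-1)D_h(x^k,x^{k-1}).$$

**Main Observation.** Suppose that $\lambda_k\le1/L$. Lemma 1 shows that the values decrease, and it can then be applied with any later iterate as $u$. This gives

$$D_h(x^m,x^i)\le D_h(x^m,x^k)\qquad(k\le i\le m). \tag{3}$$

We call a sequence in $\operatorname{int}\operatorname{dom}h$ satisfying (3) *$h$-self-contracted*. For longer steps, we will recover (3) along suitable subsequences.

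### 2.2. Tame Kernels

**Definition 1 (Tame kernels).** A Legendre function $\varphi$ on $\mathbb R$ is *tame* if finitely many points cut $\operatorname{int}\operatorname{dom}\varphi$ into open intervals, on each of which $\varphi$ is $C^2$ and

$$\omega\le\varphi''\le\kappa^2\omega$$

for some positive monotone function $\omega$ and some constant $\kappa\ge1$.

A Legendre function $h$ on $X$ is *tame* if

$$h(x)=h_0(x)+\sum_{b=1}^p\varphi_b(\langle v_b,x\rangle),$$

where $p\ge0$, each $v_b\ne0$, and each $\varphi_b$ is tame. Here $h_0:X\to\mathbb R$ is either zero, or strongly convex with a gradient that is Lipschitz on bounded sets.

We fix such a representation. By the Cauchy–Schwarz inequality, $\sqrt{\varphi_b''}$ is integrable on compact subsets of $\operatorname{int}\operatorname{dom}\varphi_b$. At the boundary, we will use the following condition.

> **(F)** For each $b$, the function $\sqrt{\varphi_b''}$ is integrable near every endpoint of $\operatorname{dom}\varphi_b$ that belongs to $\operatorname{dom}\varphi_b$.

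**Example 1.**

- The energy and the Boltzmann–Shannon, Burg, Fermi–Dirac, Hellinger and fractional power kernels have second derivatives
$$1,\quad t^{-1},\quad t^{-2},\quad (t(1-t))^{-1},\quad (1-t^2)^{-3/2},\quad qt^{q-2}\ \ (0<q<1).$$
All are tame and satisfy (F). For Burg's entropy, (F) is vacuous.
- The kernels $\sum_j|x_j|^q$ with $q>1$, the kernel $\frac14\|x\|^4+\frac12\|x\|^2$, and the entropy of the slack variables of a polytope are tame and satisfy (F).
- Every Legendre function on $\mathbb R$ definable in an o-minimal structure is tame. Indeed, definable functions of one variable are piecewise $C^2$ and piecewise monotone [17]. Thus $\varphi''$ is piecewise monotone, and by strict convexity it has finitely many zeros.

We measure the size of a finite or infinite sequence by

$$\operatorname{diam}_h(x^k):=\sup_{k\le m}\Bigg\{\sqrt{D_h(x^m,x^k)}+\sum_{b=1}^p\bigg|\int_{\langle v_b,x^k\rangle}^{\langle v_b,x^m\rangle}\sqrt{\varphi_b''}\bigg|\Bigg\}.$$

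Monotonicity of the curvature enters the length estimate only through the next lemma.

**Lemma 2 (Monotone curvature).** *Let $\omega$ be positive and nonincreasing on an open interval. For $t,u$ in this interval, put*

$$r(t,u)=\Big(\int_t^u(u-z)\,\omega(z)\,dz\Big)^{1/2},\qquad s(t,u)=\int_t^u\sqrt{\omega(z)}\,dz.$$

(i) *If $t\le u$, then $s(t,u)\le\sqrt2\,r(t,u)$. If $u\le t$, then $s(t,u)\le-\sqrt2\,r(t,u)$.*

(ii) *If $t\le u\le w$, then $(w-u)\int_t^u\omega\ge2\,r(t,u)\,r(u,w)$.*

*Proof.* (i) We have $\frac12s(t,u)^2=\int_t^us(z,u)\sqrt{\omega(z)}\,dz$. Moreover, $|s(z,u)|\le|u-z|\sqrt{\omega(z)}$ when $z\le u$, and the reverse inequality holds when $z\ge u$. Hence $s^2\le2r^2$ in the first case and $s^2\ge2r^2$ in the second, where $s\le0$.

(ii) Put $Y(z)=\int_z^u\omega$. For $z\le u$ we have $u-z\le Y(z)/\omega(u)$, so $r(t,u)^2\le Y(t)^2/(2\omega(u))$. Also $r(u,w)^2\le\omega(u)(w-u)^2/2$. Multiplying these bounds proves the claim. ∎

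## 3. The Length of Bregman Self-Contracted Sequences

The argument has two parts. A sequence whose length greatly exceeds its diameter must contain a particular finite configuration. A tame kernel admits no such configuration.

### 3.1. A Selection Lemma without the Triangle Inequality

The use of a weighted potential on a moving tuple of indices comes from Zolotov [18, Lemma 11], who works in metric spaces. The version below needs no triangle inequality. It also carries an auxiliary function $e$, which will account for motion toward higher curvature.

**Lemma 3 (Selection).** *For $n\ge2$ and $\varepsilon\in(0,1)$ there is a constant $K(n,\varepsilon)$ with the following property. Let $\ell(k,m)\ge0$ and $e(k)\in\mathbb R$ be given for $0\le k\le m\le N$. Assume that $\ell(m,m)=0$, that $\ell(k,m)$ is nonincreasing in $k$, and that*

$$\ell(k,m)\le R,\qquad-\ell(k,m)\le e(m)-e(k)\le R\qquad(k\le m).$$

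*If $\sum_{k=1}^N\ell(k-1,k)>K(n,\varepsilon)R$, then there are indices $m_0<m_1<\dots<m_n$ such that the numbers $a_j:=\ell(m_0,m_j)$, $1\le j\le n$, are positive and, for $1\le i<j\le n$,*

$$a_j-\ell(m_i,m_j)\le\varepsilon\min\{a_i,a_j\},\qquad e(m_j)-e(m_i)\le\varepsilon a_j. \tag{4}$$

*Proof.* Starting from $P_n=1$, define for $i=n,\dots,1$

$$\Gamma_i=n^2P_i/\varepsilon,\qquad B_i=4(n+\Gamma_i),\qquad P_{i-1}=B_iP_i.$$

Set $\theta=\varepsilon/P_1$ and $w_j=\big(2(n+\Gamma_1+1)/\theta\big)^{j-1}$. To a tuple $M=(m_1\le\dots\le m_n)$ associate

$$\Psi(M)=\sum_{j=1}^nw_j\Big(S_j+\Gamma_j\big(e(N)-e(m_j)\big)\Big),\qquad S_j=\sum_{1\le i<j}\ell(m_i,m_j).$$

Then $\Psi(N,\dots,N)=0$, and $\Psi\le K(n,\varepsilon)R$ with $K(n,\varepsilon):=\sum_jw_j(n+\Gamma_j)$.

Suppose that $m_1\ge1$. Put $m_0=m_1-1$ and $a_j=\ell(m_0,m_j)$. Let $G_i$ be the change in $\Psi$ when $m_i$ is deleted and $m_0$ is inserted in front. Entries after $m_i$ keep their positions, while those before it move up by one. Therefore

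$$\begin{aligned}G_i={}&\sum_{j>i}w_j\big(a_j-\ell(m_i,m_j)\big)+\sum_{j<i}\big(w_{j+1}(S_j+a_j)-w_jS_j\big)\\&-w_iS_i+\sum_{j\le i}w_j\Gamma_j\big(e(m_j)-e(m_{j-1})\big).\end{aligned}$$

We have $S_i\le na_i$, $e(m_j)-e(m_{j-1})\ge-a_j$ and $w_j\Gamma_j\le w_{j+1}/2$. Hence

$$\begin{aligned}G_i\ge{}&\sum_{j>i}w_j\big(a_j-\ell(m_i,m_j)\big)+\frac12\sum_{j<i}w_{j+1}a_j\\&+w_i\Big(\Gamma_i\big(e(m_i)-e(m_{i-1})\big)-na_i\Big).\end{aligned} \tag{5}$$

All terms in the two sums are nonnegative, and the last line is at least $-(n+\Gamma_i)w_ia_i$. We claim that $G_i\ge a_1$ in each of the following cases.

(a) *$a_j-\ell(m_i,m_j)\ge\theta a_i$ for some $j>i$.* The first sum is at least $(n+\Gamma_i+1)w_ia_i$. Thus $G_i\ge w_ia_i+\frac12\sum_{j<i}w_{j+1}a_j\ge a_1$.

(b) *$i\ge2$ and $a_{i-1}\ge B_ia_i$.* The last line of (5) is at least $-w_ia_{i-1}/4$. Thus $G_i\ge w_2a_1/4\ge a_1$.

(c) *$i\ge2$ and $e(m_i)-e(m_{i-1})\ge na_i/\Gamma_i$.* The last line of (5) is nonnegative. Thus $G_i\ge w_2a_1/2\ge a_1$.

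Start from $(N,\dots,N)$, and make such a replacement whenever one is available. Each replacement lowers $m_1$ by one and increases $\Psi$ by at least $\ell(m_1-1,m_1)$. If we reached $m_1=0$, we would get $\sum_k\ell(k-1,k)\le K(n,\varepsilon)R$. So at some stage (a), (b) and (c) fail for every $i$.

At that stage, failure of (a) gives $a_1>0$. Failure of (b) gives $a_i\le P_ia_j$ for $i\le j$, so all $a_j$ are positive. Failure of (a) then yields

$$a_j-\ell(m_i,m_j)<\theta a_i\le\varepsilon\min\{a_i,a_j\}.$$

In particular $\ell(m_i,m_j)>0$, so the indices are distinct. Finally, failure of (c) yields

$$e(m_j)-e(m_i)\le\sum_{l=i+1}^j\frac{nP_l}{\Gamma_l}\,a_j\le\varepsilon a_j.\qquad∎$$

### 3.2. The Length Estimate

**Proposition 1 (Bregman length).** *Let $h$ be tame. There is a constant $K_0$ such that every $h$-self-contracted sequence $x^0,\dots,x^N$ satisfies*

$$\sum_{k=1}^N\sqrt{D_h(x^k,x^{k-1})}\le K_0\operatorname{diam}_h(x^k).$$

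*The constant depends only on $h$ and, if $h_0\ne0$, on a ball containing the sequence.*

*Proof.* Write $\ell(k,m)=\sqrt{D_h(x^m,x^k)}$, $R=\operatorname{diam}_h(x^k)$ and $t_b^k=\langle v_b,x^k\rangle$.

*Step 1: reduction to monotone curvature.* Sort the indices $k$ according to the interval or cut point of Definition 1 that contains each $t_b^k$. The number of classes is bounded in terms of $h$, and each class is $h$-self-contracted.

If $k$ precedes $m$ in its class, then $\ell(m-1,m)\le\ell(k,m)$. If $m\ge1$ is the first index of its class, then $\ell(m-1,m)\le R$. It therefore suffices to treat one class.

A term for which $t_b^k$ is a fixed cut point contributes nothing, and we discard it. Changing the sign of the scalar variable where needed, we may assume that each remaining $t_b^k$ stays in one interval on which

$$\omega_b\le\varphi_b''\le\kappa^2\omega_b,\qquad\omega_b\text{ nonincreasing}.$$

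*Step 2: the auxiliary function.* For $k\le m$, let $r_b(k,m)$ be the quantity $r(t_b^k,t_b^m)$ of Lemma 2 for $\omega_b$. Put $r_0(k,m)=\sqrt{D_{h_0}(x^m,x^k)}$. Then

$$\max_{0\le b\le p}r_b\le\ell\le\kappa\sum_{b=0}^pr_b. \tag{6}$$

If $h_0\neq0$, enlarge $\kappa$, in terms of the given ball, so that

$$\|x^m-x^k\|\le\kappa\,r_0(k,m),\qquad\|\nabla h_0(x^m)-\nabla h_0(x^k)\|\le\kappa\,r_0(k,m). \tag{7}$$

Set $q=p+1$, and define

$$e(k)=-\frac1{\sqrt2\,q}\sum_{b=1}^p\int_{t_b^0}^{t_b^k}\sqrt{\omega_b},\qquad U(k,m)=\{0\}\cup\{b\ge1:t_b^m\ge t_b^k\}.$$

Lemma 2(i) gives

$$q\big(e(m)-e(k)\big)\ge\sum_{b\notin U(k,m)}r_b(k,m)-\sum_{b\in U(k,m)}r_b(k,m). \tag{8}$$

Thus $e(m)-e(k)\ge-\ell(k,m)$. Also $e(m)-e(k)\le R$, because $\omega_b\le\varphi_b''$. The standing hypotheses of Lemma 3 are satisfied.

*Step 3: two consecutive moves of the same type.* Put $\gamma=1/(8\kappa q)$ and $\varepsilon=\gamma^2/4$. Partition the ball of radius $\kappa$ about the origin into finitely many cells of diameter at most $\varepsilon/\kappa$. A *label* consists of a subset of $\{0,\dots,p\}$, an element of that subset, and a cell. The cell is omitted if $h_0=0$. Let $J$ be the number of labels, and take $n=2^J+1$.

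Suppose that the length exceeds $K(n,\varepsilon)R$. Take the indices given by Lemma 3, and write $u_j=x^{m_j}$. For $1\le i<j\le n$, relations (4), (6) and (8) give

$$\frac{a_j}{2\kappa}\le\sum_{b=0}^pr_b(m_i,m_j)\le q\varepsilon a_j+2\sum_{b\in U(m_i,m_j)}r_b(m_i,m_j).$$

Since $q\varepsilon\le1/(4\kappa)$, some $b^*\in U(m_i,m_j)$ satisfies

$$r_{b^*}(m_i,m_j)\ge\gamma a_j. \tag{9}$$

Label the pair $(i,j)$ by $U(m_i,m_j)$, by such a $b^*$, and, if $h_0\ne0$, by the cell containing $z_{ij}=(u_j-u_i)/a_j$. This cell exists by (7).

For each $j$, consider the set of labels of the pairs $(i,j)$ with $1\le i<j$. Since $n>2^J$, two indices $j<l$ have the same set. The label of $(j,l)$ belongs to that set. Hence there is $i<j$ such that $(i,j)$ and $(j,l)$ have the same label.

*Step 4: contradiction.* Let $\Pi=\langle\nabla h(u_j)-\nabla h(u_i),u_l-u_j\rangle$. The three points identity and (4) give

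$$\begin{aligned}\Pi&=D_h(u_l,u_i)-D_h(u_l,u_j)-D_h(u_j,u_i)\\&\le a_l^2-\ell(m_j,m_l)^2\le2\varepsilon a_ja_l.\end{aligned} \tag{10}$$

Split $\Pi=\Pi_0+\dots+\Pi_p$ according to the terms of $h$. For $b\ge1$,

$$\Pi_b=\big(\varphi_b'(t_b^{m_j})-\varphi_b'(t_b^{m_i})\big)\big(t_b^{m_l}-t_b^{m_j}\big)\ge0,$$

because the two pairs have the same set $U$. If $b^*\ge1$, then Lemma 2(ii) and (9) give $\Pi_{b^*}\ge2\gamma^2a_ja_l$.

If $h_0=0$, then $\Pi_0=0$ and necessarily $b^*\ge1$. Otherwise $\|z_{jl}-z_{ij}\|\le\varepsilon/\kappa$, so (7) yields

$$\Pi_0\ge a_l\langle\nabla h_0(u_j)-\nabla h_0(u_i),z_{ij}\rangle-\varepsilon a_ja_l\ge\frac{a_l}{a_j}\,r_0(m_i,m_j)^2-\varepsilon a_ja_l.$$

If $b^*=0$, the first term on the right is at least $\gamma^2a_ja_l$.

In every case, $\Pi\ge(\gamma^2-\varepsilon)a_ja_l=3\varepsilon a_ja_l$. This contradicts (10). ∎

## 4. Analysis of NoLips: Length and Decay of the Values

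We return to the iterates of NoLips, under Assumption A and (S). Put

$$\tau=\frac{2\rho}{(1-\rho)L}.$$

We first bound the failure of (3) by the decrease of the objective.

**Lemma 4 (Long steps).** *For $k\ge1$,*

$$\lambda_k(\Phi_{k-1}-\Phi_k)\ge(1-\rho)D_h(x^{k-1},x^k). \tag{11}$$

*For $0\le k\le i$ and $u\in\operatorname{dom}h\cap\operatorname{dom}f$,*

$$\sum_{l=k+1}^i\lambda_l\big(\Phi_l-\Phi(u)\big)\le D_h(u,x^k)-D_h(u,x^i)+\tau(\Phi_k-\Phi_i). \tag{12}$$

*In particular, $\Delta_k$ is nonincreasing, and $\Delta_k\to0$ if $\sigma_k\to\infty$.*

*Proof.* By (S) and the definition of $\alpha$,

$$(\lambda_kL-1)D_h(x^k,x^{k-1})\le\rho D_h(x^{k-1},x^k).$$

Lemma 1 with $u=x^{k-1}$ now gives (11). Since $\lambda_k\le2/L$, the right-hand side above is at most $\tau(\Phi_{k-1}-\Phi_k)$. Inserting this in Lemma 1 and summing gives (12).

Finally, (12) implies $\sigma_i(\Phi_i-\Phi(u))\le D_h(u,x^0)+\tau\Delta_0$, which proves the last claim. ∎

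The next lemma groups iterations into blocks. In a block, either the decrease of the objective drops geometrically, or (3) is restored.

**Lemma 5 (Block estimate).** *Let $h$ be tame, let the iterates be bounded, and put $R=\operatorname{diam}_h(x^k)$. Let $0=n_0<\dots<n_N$ and $A_j=\Phi_{n_{j-1}}-\Phi_{n_j}$. Suppose that positive numbers $T_1,\dots,T_N$ satisfy*

$$34\tau\le T_j\le\sigma_{n_j}-\sigma_{n_{j-1}},\qquad T_{j+1}\le4T_j.$$

*Then*

$$\sum_{j=1}^{N-1}\sqrt{T_jA_{j+1}}\le6K_0R+\sqrt{T_1\Delta_0}.$$

*Proof.* Put $\beta_j=\sqrt{T_jA_{j+1}}$ for $1\le j<N$, and $\beta_0=\sqrt{T_1A_1}$. Call $j\in\{1,\dots,N-1\}$ *good* if $A_{j+1}\ge A_j/16$.

Let $j$ be good and $m\ge i\ge n_{j+1}$. Apply (12) with $k=n_{j-1}$ and $u=x^m$. All terms on its left are nonnegative, and we retain those with $l\le n_j$. Since $A_j\le16(\Phi_{n_j}-\Phi_i)$, we obtain

$$D_h(x^m,x^{n_{j-1}})-D_h(x^m,x^i)\ge(T_j-17\tau)(\Phi_{n_j}-\Phi_i)\ge\tfrac12\beta_j^2. \tag{13}$$

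List the points $x^{n_{j-1}}$ for the good indices $j$ of one parity, and append $x^{n_N}$. By (13), this sequence is $h$-self-contracted. Taking $m=i$ in (13) shows that its step out of $x^{n_{j-1}}$ has $\sqrt{D_h}$-length at least $\beta_j/\sqrt2$. Proposition 1, applied to both parities, gives

$$\sum_{j\text{ good}}\beta_j\le2\sqrt2\,K_0R.$$

If $j$ is not good, then $\beta_j\le\beta_{j-1}/2$. Consequently

$$\sum_{j=1}^{N-1}\beta_j\le2\sqrt2\,K_0R+\frac12\beta_0+\frac12\sum_{j=1}^{N-1}\beta_j,$$

and the result follows from $A_1\le\Delta_0$. ∎

We can now state the main result.

**Theorem 1.** *Let $h$ be tame, and let $(x^k)$ be a bounded sequence generated by NoLips under Assumption A and* (S). *Put*

$$Q=\operatorname{diam}_h(x^k)+\sqrt{\Delta_0/L}.$$

*There is a constant $K$, depending only on $h$, on $\rho$ and, if $h_0\ne0$, on a ball containing the iterates, such that the following hold.*

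(i) **(Summability of square roots)**
$$\sum_{k\ge1}\sqrt{D_h(x^k,x^{k-1})+D_h(x^{k-1},x^k)}\le KQ.$$

(ii) **(Decay of the function values)** *If $\sigma_k\to\infty$, then*
$$\sum_{k\ge1}\lambda_k\sqrt{\frac{\Phi(x^k)-v(\mathcal P)}{\sigma_k}}\le KQ.$$

(iii) **(Finiteness)** *If* (F) *holds and $(\mathcal P)$ has a solution in $\operatorname{dom}h$, then $Q<\infty$.*

*Proof.* Put $T=34\tau+2/L$. Then $\lambda_k\le T$, and $TL$ depends only on $\rho$. The constants $K_1,K_2,\dots$ below have the dependence allowed in the statement.

(i) Let $n_j$ be the first index with $\sigma_{n_j}\ge2jT$, as long as one exists. The steps in each block $(n_{j-1},n_j]$ add up to between $T$ and $3T$. Lemma 5 with $T_j=T$, together with $A_1\le\Delta_0$, gives $\sum_j\sqrt{TA_j}\le K_1Q$. By the Cauchy–Schwarz inequality,

$$\sum_{n_{j-1}<k\le n_j}\sqrt{\lambda_k(\Phi_{k-1}-\Phi_k)}\le\sqrt{3TA_j}.$$

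If there are only finitely many blocks, the remaining indices contribute at most $\sqrt{2T\Delta_0}$. Thus (11) yields

$$\sum_k\sqrt{D_h(x^{k-1},x^k)}\le K_2Q.$$

If $\alpha>0$, we conclude from $D_h(x^k,x^{k-1})\le\alpha^{-1}D_h(x^{k-1},x^k)$. If $\alpha=0$, then $\lambda_k\le1/L$, so the whole sequence satisfies (3). In that case Proposition 1 bounds $\sum_k\sqrt{D_h(x^k,x^{k-1})}$ directly.

(ii) Now let $n_0=0$, and for $j\ge1$ let $n_j$ be the first index with $\sigma_{n_j}\ge4^jT$. Then $\sigma_{n_j}\le(4^j+1)T$, so Lemma 5 applies with $T_j=4^{j-1}T$. It gives

$$\sum_{j\ge1}2^j\sqrt{TA_{j+1}}\le K_3Q.$$

Since $\Delta_k\to0$, we have $\sqrt{\Delta_{n_j}}\le\sum_{l\ge j}\sqrt{A_{l+1}}$. Exchanging the order of summation, we get

$$\sum_{j\ge0}2^j\sqrt{T\Delta_{n_j}}\le\sqrt{T\Delta_0}+2K_3Q.$$

Finally, $\lambda_k/\sqrt{\sigma_k}\le2(\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}})$, and hence

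$$\sum_{n_j<k\le n_{j+1}}\lambda_k\sqrt{\Delta_k/\sigma_k}\le2\sqrt{\sigma_{n_{j+1}}\Delta_{n_j}}\le5\cdot2^j\sqrt{T\Delta_{n_j}}.$$

Summing over $j\ge0$ proves (ii).

(iii) Let $x^*\in\operatorname{dom}h$ be a solution. By (12),

$$D_h(x^*,x^k)\le D_h(x^*,x^0)+\tau\Delta_0.$$

Fix $b$, and put $t^*=\langle v_b,x^*\rangle$ and $t_k=\langle v_b,x^k\rangle$. Both $t_k$ and $D_{\varphi_b}(t^*,t_k)$ are bounded.

Suppose that $\bar t$ is a finite endpoint of $\operatorname{dom}\varphi_b$ that does not belong to this domain. Choose $t'$ strictly between $t^*$ and $\bar t$. For $t$ between $t'$ and $\bar t$, the three points identity gives

$$D_{\varphi_b}(t^*,t)\ge|t^*-t'|\,|\varphi_b'(t)-\varphi_b'(t')|.$$

By essential smoothness, this tends to infinity as $t\to\bar t$. Therefore $(t_k)$ stays in a compact interval contained in $\operatorname{dom}\varphi_b$.

On that interval, $\varphi_b$ is bounded and, by (F), $\sqrt{\varphi_b''}$ is integrable. So the integrals in $\operatorname{diam}_h(x^k)$ are bounded, and $\sup_mD_h(x^m,x^0)<\infty$. Lastly, (12) with $u=x^m$ gives

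$$D_h(x^m,x^k)\le D_h(x^m,x^0)+\tau\Delta_0\qquad(k\le m).$$

Hence $Q<\infty$. ∎

**Corollary 1 (Constant steps).** *Let $h$ be tame and satisfy* (F). *Assume that $(\mathcal P)$ has a solution in $\operatorname{dom}h$, that the iterates are bounded, and that $\lambda_k=\lambda$ with $\lambda\le1/L$ or $\lambda<(1+\alpha)/L$. Then*

$$\sum_{k\ge1}\sqrt{\frac{\Delta_k}{k}}\le\frac{KQ}{\sqrt\lambda}<\infty.$$

*Consequently,*

$$\min_{1\le k\le n}k\Delta_k\le\frac{K^2Q^2}{\lambda\log^2(n+1)},\qquad\liminf_{k\to\infty}k(\log k)^2\Delta_k=0.$$

*Proof.* Apply Theorem 1 with $\sigma_k=k\lambda$. Then use $\sum_{k\le n}1/k\ge\log(n+1)$ and $\sum_{k\ge2}1/(k\log k)=\infty$. ∎

**Remark 1.**

(a) By (12), the iterates are bounded whenever $D_h(x^*,\cdot)$ has bounded level sets. This holds for the six kernels in the first item of Example 1. For them, the only requirement is a solution in $\operatorname{dom}h$, which is also what turns [1, Theorem 1(iv)] into an $O(1/k)$ bound on $\Delta_k$.

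(b) Since $\Delta_k$ is nonincreasing, $\sqrt{k\Delta_k}\le\sum_{j\le k}\sqrt{\Delta_j/j}$. Hence
$$\sum_k\Delta_k\le\Big(\sum_k\sqrt{\Delta_k/k}\Big)^2,$$
so Corollary 1 contains the summability of the gaps in (1).

(c) Suppose that $h$ is $C^2$ on $\operatorname{int}\operatorname{dom}h$. By the Cauchy–Schwarz inequality, Theorem 1(i) bounds the length of the polygonal trajectory in the Riemannian metric $\nabla^2h$. For the entropy this is the Fisher–Rao metric, which blows up at the boundary.

## 5. Sharpness of the Results

### 5.1. The Decay Law

The following construction is a discrete, entropic counterpart of the one-dimensional examples in [15].

**Proposition 2 (Optimality of the rate).** *Let $h(t)=t\log t$ and $\lambda>0$. Let $(\epsilon_k)$ be positive and nonincreasing, with $\sum_k\sqrt{\epsilon_k/k}<\infty$. There is an instance with $g=0$ and an interior solution for which NoLips with step $\lambda$ satisfies $\Delta_k\ge\epsilon_k$ for all $k\ge1$.*

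*Proof.* Put

$$\delta_{2k-1}=\delta_{2k}=\sqrt{\lambda\epsilon_k/k},\qquad x^k=\exp\Big(\sum_{j>k}\delta_j\Big).$$

Then $(\delta_k)$ is nonincreasing and $x^k\downarrow1$. Let $f$ be the continuous function that vanishes on $(-\infty,1]$, has slope $\delta_k/\lambda$ on $(x^{k+1},x^k)$ for $k\ge1$, and has slope $\delta_1/\lambda$ beyond $x^1$.

This function is convex, and $\delta_k/\lambda\in\partial f(x^k)$. Since $\log x^k-\log x^{k-1}=-\delta_k$, the sequence $(x^k)$ is generated by NoLips. Moreover $x^j-x^{j+1}\ge\delta_{j+1}$, so

$$\Delta_k=f(x^k)\ge\frac1\lambda\sum_{j=k}^{2k-1}\delta_j\delta_{j+1}\ge\frac{k\delta_{2k}^2}{\lambda}=\epsilon_k.\qquad∎$$

Thus, for the entropy, a positive nonincreasing sequence is dominated by the gaps of some solvable finite-dimensional instance, run with an admissible constant step, **if and only if** $\sum_k\sqrt{\epsilon_k/k}<\infty$.

### 5.2. The Boundary Condition

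**Theorem 2 (Characterization of the kernels).** *Let $h(x)=\sum_{b=1}^d\varphi_b(x_b)$ with each $\varphi_b$ tame. Consider all bounded NoLips runs, with a constant step satisfying* (S), *on problems that have a solution in $\operatorname{dom}h$. The following are equivalent:*

(i) *Condition* (F) *holds.*

(ii) *Every such run satisfies $\sum_k\sqrt{\Delta_k/k}<\infty$.*

(iii) *Every such run satisfies $\sum_k\sqrt{D_h(x^k,x^{k-1})}<\infty$.*

*Proof.* Theorem 1 shows that (i) implies (ii) and (iii).

Suppose that (F) fails. After a translation and a reflection, we may assume that $\varphi=\varphi_1$ has left endpoint $0\in\operatorname{dom}\varphi$ and that $\int_0^{t_0}\sqrt{\varphi''}=\infty$. Take $t_0$ in the first interval of Definition 1. There $\omega$ is unbounded near $0$, so it is nonincreasing.

Choose $f=0$, $g(x)=x_1$, $L=1/\lambda$ and $x_1^0=t_0$. Only the first coordinate $t_k$ of the iterates moves, and

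$$\varphi'(t_k)=\varphi'(t_0)-k\lambda,\qquad\Delta_k=t_k\downarrow0.$$

The run is bounded, and its limit is a solution in $\operatorname{dom}h$.

By the Cauchy–Schwarz inequality, $\int_{t_{2k}}^{t_k}\sqrt{\varphi''}\le\sqrt{\lambda k\,t_k}$. Summing over $k=2^j$ gives $\sum_j\sqrt{2^j\Delta_{2^j}}=\infty$. By Cauchy condensation, (ii) fails.

Next, $\varphi''\le\kappa^2\omega(t_k)$ on $[t_k,t_{k-1}]$, and $\varphi''\ge\omega(t_k)$ on $[t_{k+1},t_k]$. The integral of $\varphi''$ over each of these intervals is $\lambda$. Therefore

$$D_\varphi(t_k,t_{k-1})\ge\frac{\lambda^2}{2\kappa^2\omega(t_k)},\qquad\int_{t_{k+1}}^{t_k}\sqrt{\varphi''}\le\frac{\lambda}{\sqrt{\omega(t_k)}}.$$

It follows that $\sum_k\sqrt{D_\varphi(t_k,t_{k-1})}=\infty$, so (iii) fails too. ∎

Closedness of the domain does not imply (F). For example, if $\varphi''(t)=1/(t\log t)^2$ near $0$, then $\varphi(0)$ is finite but (F) fails. Within the subanalytic class of [6], a closed domain does imply (F); see [6, Corollary 1].

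### 5.3. The Step-Size

For the Boltzmann–Shannon entropy, $\alpha=0$ and (S) reads $\lambda_k\le1/L$. No larger bound works in all dimensions, even for convergence of the values.

**Proposition 3 (Divergence for longer steps).** *Let $h(x)=\sum_{j=1}^dx_j\log x_j$ with $d\ge2$, and let $\lambda L>d/(d-1)$. There is an instance satisfying Assumption A, with $f=0$ and an interior solution, for which NoLips with step $\lambda$ gives $\Phi(x^k)\to+\infty$.*

*Proof.* For $\eta\in(0,1)$, let $\chi(z)=z\log(z/\eta)-z+\eta$ on $[0,\eta]$ and $\chi(z)=0$ for $z\ge\eta$. Its perspective $\psi(s,t)=t\chi(s/t)$ is convex and nonnegative, and it extends continuously to $\mathbb R_+^2$. On $\mathbb R_{++}^2$ its gradient is locally Lipschitz, with

$$\partial_s\psi=-\big(\log(\eta t/s)\big)_+,\qquad\partial_t\psi=(\eta-s/t)_+.$$

Its Hessian vanishes where $s>\eta t$. Where $s<\eta t$, the Hessian form in the direction $(\xi,\zeta)$ is

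$$\frac{(\xi-s\zeta/t)^2}{s}\le(1+\sqrt\eta)\frac{\xi^2}{s}+(\eta+\sqrt\eta)\frac{\zeta^2}{t}.$$

Put $g_0(x)=\sum_j\psi(x_j,x_{j+1})$ on $\mathbb R^d_+$, with indices modulo $d$, and $L_0=(1+\sqrt\eta)^2$. Then $L_0h-g_0$ is convex, and $g_0$ attains its minimum $0$ at $(1,\dots,1)$. Take $g=(L/L_0)g_0$, with $\eta$ so small that $\mu:=\lambda L/L_0>d/(d-1)$. In the variables $y_j=\log x_j$, the iteration is $y^+=y-\mu\nabla g_0(x)$.

Put $c=\log(1/\eta)$. Since $(\mu-1)(d-1)>1$, we can choose $G\ge c+1$ with

$$(\mu-1)(d-1)G-\mu c\ge G+\mu.$$

Start from a point satisfying

$$y_1-y_2\ge G+\mu,\qquad y_j-y_{j+1}\ge G\quad(2\le j<d). \tag{14}$$

At such a point only the term $\psi(x_d,x_1)$ has a nonzero gradient. Thus $y_2,\dots,y_{d-1}$ stay fixed, $y_1^+\in[y_1-\mu,y_1]$, and

$$y_d^+=y_1+(\mu-1)(y_1-y_d)-\mu c\ge y_1+G+\mu.$$

So $(y_d^+,y_1^+,\dots,y_{d-1}^+)$ again satisfies (14). By cyclic symmetry the argument repeats, and $\max_jx_j^k\to\infty$. Since $\chi$ is nonincreasing and $G\ge c+1$,

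$$g_0(x^k)\ge\chi(\eta/\mathrm e)\max_jx_j^k\to\infty.\qquad∎$$

## 6. Concluding Remarks

For tame kernels satisfying (F), the summability and rate statements of [1, Theorem 1], and their refinements (1), can be strengthened to (2). The improvement concerns the decay along a fixed instance, so it is consistent with the fixed-horizon lower bounds of [9]. Our constant $K$ grows very rapidly with the dimension and the number of terms in $h$, and we have not tried to optimize it. The Hilbert space examples of [15] indicate that some dependence on the dimension is unavoidable.

Two limits of the analysis remain. First, Theorem 1(iii) requires a solution in $\operatorname{dom}h$. It therefore does not cover logarithmic barriers when all solutions lie on the boundary, a case for which $O(\log k/k)$ bounds are given in [8]. Second, we do not know whether tameness can be removed for separable kernels. It would also be of interest to find the analogue of (2) for accelerated Bregman schemes such as those of [12], and for the stochastic schemes of [10].

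## References

[1] H.H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Mathematics of Operations Research* 42 (2017), 330–348.

[2] B. Birnbaum, N.R. Devanur and L. Xiao, Distributed algorithms via gradient descent for Fisher markets, *Proceedings of the 12th ACM Conference on Electronic Commerce* (2011), 127–136.

[3] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming* 195 (2022), 553–603.

[5] M.N. Bùi and P.L. Combettes, Bregman forward-backward operator splitting, *Set-Valued and Variational Analysis* 29 (2021), 583–603.

[6] H. Chen, J. Fan and A.M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.

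[7] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis* 25 (2015), 1211–1239.

[8] A. De Marchi, Y. Malitsky and A.B. Taylor, Mirror descent algorithms with logarithmic barriers, arXiv:2608.22834.

[9] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Mathematical Programming* 194 (2022), 41–83.

[10] R.-A. Dragomir, M. Even and H. Hendrikx, Fast stochastic Bregman gradient methods: sharp analysis and variance reduction, *Proceedings of the 38th International Conference on Machine Learning* (2021).

[11] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, *Journal of Machine Learning Research* 22 (2021).

[12] F. Hanzely, P. Richtárik and L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization, *Computational Optimization and Applications* 79 (2021), 405–440.

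[13] H. Lu, R.M. Freund and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM Journal on Optimization* 28 (2018), 333–354.

[14] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geometriae Dedicata* 38 (1991), 211–227.

[15] J.W. Siegel and S. Wojtowytsch, A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces, arXiv:2310.17610.

[16] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *Journal of the London Mathematical Society* 96 (2017), 455–481.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[18] V. Zolotov, Sets with small angles in self-contracted curves, arXiv:1804.00234.
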